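\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ol}{\overline}
\newcommand{\cG}{\mathcal{G}}

\title[Exact recovery with known community sizes]{Exact Recovery in $k$-partite Graph Models with Known Community Sizes: the Effect of Sizes that Differ by One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study exact recovery of a complete $k$-partite graph on $n$ vertices from its adjacency matrix with Gaussian noise, when the list of community sizes is known. For fixed $k$, Li found the sharp threshold and showed that knowing the sizes does not move it. We find the sharp threshold for any $k$, provided that the sizes tend to infinity, are within a constant factor of each other, and the two smallest are asymptotically equal. It depends on how many communities have sizes differing by exactly one. For example, if $k\le\sqrt n$, the sizes are as equal as possible, and $D=n\bmod k$ is nonzero, the critical variance is $n/(2k\log(n\min\{D,k-D\}))$. For independent uniform colors with $k=o(n/\log^4n)$ it is $n/(k\log\max\{n^2,nk^3\})$, so Li's formula holds up to $k=n^{1/3+o(1)}$ and no further. For such colors, knowing the sizes raises the threshold by a constant factor when $k=n^{\gamma+o(1)}$ with $0<\gamma<1$, and to first order no other hint of the same length does better.
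\end{abstract}

\maketitle

\section{Introduction}

In many networks a link indicates that its two ends are of different kinds, and the task is to sort the vertices by kind from noisy measurements of the links. Sometimes a census is also available: we know how large the groups are, but not who belongs to them. A census contains very little information compared with the classification itself, and it is natural to ask whether it helps.

For the stochastic block model, surveyed in \cite{Abbe}, sharp thresholds for exact recovery with a fixed number of communities were found in \cite{ABH,AS}; see \cite{PK} for two communities with Gaussian weights. A growing number of equal or nearly equal communities is considered in \cite{ZZ,JL,GFL}, with sharp constants in regimes where $k=n^{o(1)}$. For polynomially many communities, \cite{CX} determines the threshold up to constant factors when the sizes are equal, and \cite{JHDF} gives bounds for unequal sizes. Side information attached to individual vertices is studied in \cite{SN}.

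The closest earlier work is that of Li \cite{Li}. There the adjacency matrix of a complete $k$-partite graph, with parts of sizes $n_1\ge\dots\ge n_k$, is observed in Gaussian noise of variance $\sigma^2$. For fixed $k$ and parts of linear size, \cite[Theorem 2.2]{Li} shows that the maximum likelihood estimator (MLE) has the sharp threshold
\begin{equation}\label{li}
\sigma^2=\frac{n_k+n_{k-1}}{4\log n},
\end{equation}
whether or not it is told the sizes. The recovery guarantees for growing $k$ in \cite{Li} require $k=n^{o(1)}$. The sufficient conditions in the sequel \cite{Li2} involve the same quantity $\log n+\log k$ for known and for unknown sizes.

In this paper we examine how far these conclusions extend. The observation does not show the names of the colors. Hence a vertex can move from a community of size $r+1$ to one of size $r$ without changing the census, while every other move of a single vertex is detected. We show that when $k$ is a power of $n$, this affects the leading constant of the threshold. For sizes that are comparable and tend to infinity we obtain an explicit sufficient condition for recovery. We prove that no estimator can improve on it if the two smallest sizes are asymptotically equal, or if each community has only $n^{o(1)}$ communities exactly one smaller.

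Consequently, changing each size by at most one can change the threshold by a factor close to $2$. For random colorings, the threshold with known sizes departs from \eqref{li} at $k=n^{1/3}$. We know of no earlier result on either effect.

A union bound over single partitions does not reach the threshold in general. We instead group the competing partitions and bound the expected square root of the total likelihood of each group. This device is Gallager's \cite{Gal}, and the threshold is expressed through the classical reliability function of orthogonal codes \cite[Section 8.2]{Gal}. Related Gaussian exponents occur for a single hidden community \cite{HWX} and in the planted random energy model \cite{CPMB}. The main work here is to choose the groups and to sum over all the ways in which the list of sizes can be preserved. In the lower bounds we reserve a small set of vertices to gain independence, as in \cite{ABH,Li}, and we treat hints by the counting argument familiar from source coding with side information \cite{SW}. We make no claims about efficient algorithms.

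\section{Main Results}

We identify a coloring of $[n]$ with its partition into nonempty color classes. For a partition $x$, let $\mathbf K_{i,j}(x)$ be $1$ if $i$ and $j$ lie in different blocks of $x$, and $0$ otherwise. The true partition is $y=\{V_1,\dots,V_k\}$. Its blocks are called \emph{communities}, and their sizes are $n_1\ge\dots\ge n_k$. As in \cite{Li}, we observe
\[
\mathbf R=\mathbf K(y)+\sigma\mathbf W,
\]
where $\sigma>0$ and the $n^2$ entries of $\mathbf W$ are independent standard Gaussians. Let $\ol\Omega$ be the set of partitions whose blocks have sizes $n_1,\dots,n_k$ in some order. The MLE with known sizes is
\[
\ol y=\mathrm{argmin}_{x\in\ol\Omega}\|\mathbf R-\mathbf K(x)\|_F^2 .
\]

\subsection{Prescribed Community Sizes}

\begin{assumption}\label{as}
The number $k\ge2$ and the sizes may depend on $n$. We have $n_k\to\infty$, and $n_1\le\kappa n_k$ for a constant $\kappa$.
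\end{assumption}

Let $m_r$ be the number of communities of size $r$, and put
\[
\ell_a=\max\{1,\,m_{n_a-1}\},\qquad a\in[k].
\]
For $C,q\ge0$, the reliability function is
\begin{equation}\label{rel}
E(C,q)=\max_{\frac12\le\theta\le1}(1-\theta)\Big(C-\frac q\theta\Big)=
\begin{cases}
C/2-q&\text{if }q\le C/4,\\
(\sqrt C-\sqrt q)^2&\text{if }C/4\le q\le C,\\
0&\text{if }q\ge C.
\end{cases}
\end{equation}
Define
\[
\phi_a(\nu)=n_a e^{-E(\nu n_a,\log\ell_a)},\qquad Q(\nu)=\sum_{a<b}\phi_a(\nu)\phi_b(\nu).
\]
The equation $Q(\nu)=1$ has a unique solution $\nu_*$ (Lemma \ref{crit}). Set $\sigma_*^2=1/\nu_*$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{as} holds, and fix $\delta>0$.
\begin{enumerate}
\item If $\sigma^2\le(1-\delta)\sigma_*^2$, then $\Pr(\ol y=y)\to1$.
\item Suppose in addition that $n_{k-1}/n_k\to1$, or that $\max_a\ell_a=n^{o(1)}$. If $\sigma^2\ge(1+\delta)\sigma_*^2$, then $\Pr(\ol y=y)\to0$. Moreover, when $y$ is uniform on $\ol\Omega$, the success probability of every estimator tends to $0$.
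\end{enumerate}
\end{theorem}

We do not determine the threshold when both additional conditions in Part (2) fail. In each of the following cases one of them holds, so that $\sigma_*$ is sharp.

\begin{corollary}\label{cor}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item If $k=n^{o(1)}$, then $\sigma_*^2\sim(n_k+n_{k-1})/(4\log n)$.
\item If $n_1/n_k\to1$ and no two sizes differ by exactly one, then $\sigma_*^2\sim n/(2k\log n)$.
\item Let $n=kr+D$ with $0<D<k$, let $D$ communities have size $r+1$, and let the others have size $r$. Put $p=\log(Dn/k)$ and $q=\log(k-D)$. Then
\[
\sigma_*^2\sim\frac{n}{k\max\{2\log n,\,G\}},\qquad
G=\begin{cases}2(p+q)&\text{if }p\ge q,\\(\sqrt p+\sqrt q)^2&\text{if }p<q.\end{cases}
\]
In particular, $\sigma_*^2\sim n/(2k\log(n\min\{D,k-D\}))$ when $k\le\sqrt n$.
\end{enumerate}
\end{corollary}

Part (1) recovers \eqref{li}. To see the effect of consecutive sizes, let half of the communities have size $r\to\infty$. If the others have size $r+2$, the threshold is $r/(2\log n)$, as \eqref{li} predicts. If they have size $r+1$, it is $r/(2\log(nk))$. The ratio tends to $2$ when $k=n^{1-o(1)}$.

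\subsection{Independent Uniform Colors}

Now let each vertex choose one of $k$ colors, independently and uniformly. A \emph{hint of $B$ bits} is an arbitrary function of $(y,\mathbf R)$ with values in $\{0,1\}^B$, which the estimator receives together with $\mathbf R$.

\begin{theorem}\label{rand}
Let $2\le k=o(n/\log^4n)$, fix $\delta>0$, and put
\[
\sigma_\circ^2=\frac{n}{k\log\max\{n^2,\,nk^3\}}.
\]
\begin{enumerate}
\item Suppose that the list of sizes is revealed. If $\sigma^2\le(1-\delta)\sigma_\circ^2$, then $\Pr(\ol y=y)\to1$. If $\sigma^2\ge(1+\delta)\sigma_\circ^2$, the success probability of every estimator tends to $0$.
\item Suppose instead that a hint of $B$ bits is revealed, where $0\le B\le\sqrt{n/k}\,\log^2n$. If
\[
\sigma^2\ge(1+\delta)\sigma_B^2,\qquad\text{where }\sigma_B^2=\frac{n}{2k\log(nk/(B+1))},
\]
then the success probability tends to $0$ for every hint and every estimator.
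\item Outside an event of probability $o(1)$, the list of sizes can be encoded in $B=\lfloor\min\{k,\sqrt{n/k}\}\log^2n\rfloor$ bits. For this $B$ we have $\sigma_B\sim\sigma_\circ$.
\end{enumerate}
\end{theorem}

Thus $\sigma_\circ^2$ agrees with \eqref{li} if and only if $k\le n^{1/3+o(1)}$. The case $B=0$ is that of unknown sizes. For $k=n^{\gamma+o(1)}$ with $0<\gamma<1$, it shows that the census multiplies the tolerable variance by at least $(2+2\gamma)/\max\{2,1+3\gamma\}>1$. This factor equals $4/3$ at $\gamma=1/3$.

Theorem \ref{main} is proved in Sections \ref{below} and \ref{above}. Corollary \ref{cor} and Theorem \ref{rand} are proved in Section \ref{appl}.

\section{Proof of Theorem \ref{main} when the noise is below the threshold}\label{below}

Throughout the proofs $n$ is large, $s=n_k$, $\nu=\sigma^{-2}$ and $\mu=\sqrt{2\nu}$. Error terms are uniform over the vertices, communities and partitions involved.

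A pair $e=\{i,j\}$ is \emph{inner} if it lies in one community, and \emph{outer} otherwise. Put $g_e=\pm(\mathbf W_{i,j}+\mathbf W_{j,i})/\sqrt2$, with the plus sign for inner pairs. These are independent standard Gaussians. Let $\Delta(x)$ be the set of pairs on which $\mathbf K(x)$ and $\mathbf K(y)$ differ. The likelihood ratio of $x$ to $y$ is
\begin{equation}\label{lr}
\Lambda(x)=\prod_{e\in\Delta(x)}X_e,\qquad X_e=\exp(\mu g_e-\nu),\qquad \EE X_e^\theta=\exp(-\theta(1-\theta)\nu).
\end{equation}
For $x\neq y$, we have $\Lambda(x)>1$ exactly when $\sum_{e\in\Delta(x)}g_e>\mu|\Delta(x)|/2$. This event grows with $\sigma$. We may therefore increase $\sigma$ when proving success, and decrease it when constructing partitions more likely than $y$. Write $X(i,T)=\prod_{j\in T\setminus\{i\}}X_{\{i,j\}}$.

The proof of the next lemma is in the appendix.

\begin{lemma}\label{crit}
Suppose that Assumption \ref{as} holds. Let $\Phi=\sum_{a<k}\phi_a$ and $\Theta=\sum_{a\le k}\phi_a$.
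\begin{enumerate}
\item The solution $\nu_*$ exists and is unique. It satisfies $\nu_*s\asymp\log n$, and $\log\ell_a\le\nu_*n_a/2$ for all $a$.
\item For each fixed $\epsilon\in(0,\frac14]$ there is $c>0$ such that $Q((1+\epsilon)\nu_*)\le n^{-c}$ and $Q((1-\epsilon)\nu_*)\ge n^c$.
\item We have $\Phi\Theta=O(Q)$. If $n_{k-1}/n_k\to1$ and $\nu s=O(\log n)$, then $Q(\nu)=\Theta(\nu)^2n^{o(1)}$.
\end{enumerate}
\end{lemma}

It suffices to treat $\nu=(1+3\epsilon)\nu_*$ with $\epsilon\in(0,\frac14]$ fixed. Put
\[
\nu_0=(1+\epsilon)\nu_*,\qquad \eta=\frac{\epsilon}{1+2\epsilon},\qquad\text{so that }(1-\eta)(\nu-\epsilon\nu_*)=\nu_0 .
\]
In the rest of this section $\phi_a$, $\Phi$ and $\Theta$ are evaluated at $\nu_0$. Since $\Phi\le\Theta=\Phi+se^{-\nu_0s/2}$, Lemma \ref{crit} gives a constant $c>0$, now fixed, such that
\begin{equation}\label{small}
\Phi\Theta\le n^{-8c},\qquad\Phi\le n^{-4c},\qquad\Theta/s\le n^{-4c}.
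\end{equation}
We shall often use the multinomial theorem, and the resulting bound on each term of the sum:
\begin{equation}\label{mult}
\sum_{j_1+j_2+\dots=j}\ \prod_a\frac{z_a^{j_a}}{j_a!}=\frac{(\sum_az_a)^j}{j!},\qquad z_a\ge0.
\end{equation}

For each $r$ with $m_r,m_{r+1}\ge1$, let
\[
p_r=e^{-E(\nu_0(r+1),\log m_r)},\qquad F_r=s\,m_{r+1}p_r .
\]
Then $\sum_rF_r\le\sum_r(r+1)m_{r+1}p_r\le\Phi$.

\begin{lemma}\label{one}
Let $m_r,m_{r+1}\ge1$.
\begin{enumerate}
\item If $V_a$ ranges over any family of communities of size $r$ not containing $i$, then $\EE\big(\sum_aX(i,V_a)\big)^{1/2}\le\sqrt{m_rp_r}$.
\item Let $i\in V_a$ with $n_a=r+1$, and let $\mathcal T_i=\{m_rp_rX(i,V_a)\le1\}$. Then $\Pr(\mathcal T_i^c)\le p_r$ and $\EE[X(i,V_a)^{1/2};\mathcal T_i]\le\sqrt{p_r/m_r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C=\nu_0(r+1)\le\nu r$, and let $\theta$ attain the maximum in \eqref{rel} for $q=\log m_r$. Each product $X=X(i,V_a)$ in the statement has $r$ factors. So \eqref{lr} gives
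\[
\EE X^\theta=\EE X^{1-\theta}\le e^{-\theta(1-\theta)C}=(m_rp_r)^\theta/m_r .
\]
Since $\frac12\le\theta\le1$, subadditivity and Jensen's inequality bound the expectation in (1) by $(\sum_a\EE X(i,V_a)^\theta)^{1/(2\theta)}\le\sqrt{m_rp_r}$.

For (2), put $Y=m_rp_rX$, so that $\EE Y^{1-\theta}\le p_r$. Both $\mathbf 1_{Y>1}$ and $Y^{1/2}\mathbf 1_{Y\le1}$ are at most $Y^{1-\theta}$.
\end{proof}

Let $\mathbf G_a$ be the symmetric matrix $(g_{\{i,j\}})_{i,j\in V_a}$ with zero diagonal. There is an absolute constant $A$ such that $\|\mathbf G_a\|\le A(\sqrt{n_a}+z)$ with probability at least $1-4e^{-z^2}$, for every $z>0$ \cite[Corollary 4.4.8]{Ver}. Let $\cG$ be the event that this bound holds for all $a$ with $z=\sqrt{2\log n}$, and that all the events $\mathcal T_i$ occur. It depends only on inner pairs, and $\Pr(\cG^c)\le4/n+\Phi\to0$.

If a set $T\subset V_a$ is divided into parts $P$, the sum of $g_e$ over the separated pairs is
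\[
\frac12\Big(\mathbf 1_T^t\mathbf G_a\mathbf 1_T-\sum_P\mathbf 1_P^t\mathbf G_a\mathbf 1_P\Big)\le|T|\,\|\mathbf G_a\|.
\]
On $\cG$ we have $\mu\|\mathbf G_a\|=O(\sqrt{\log n}+s^{-1/2}\log n)=o(\log n)$. Hence, on $\cG$,
\begin{equation}\label{inner}
\prod_{e\text{ separated}}X_e\le \exp(-\nu\,\#\{\text{separated pairs}\})\,n^{o(|T|)}.
\end{equation}

We next describe a competing partition $x\in\ol\Omega$.

\begin{definition}
A \emph{piece} is a nonempty set $P=V_a\cap U$, where $U$ is a block of $x$. It is a \emph{core} if $|V_a\setminus P|\le\eta s$ and $|U\setminus P|\le\eta s$. It is \emph{large} if it is not a core and $|P|>\eta s$. A community is \emph{intact} if it contains a core, and \emph{broken} otherwise. A block of $x$ is \emph{new} if it contains no core. The set of vertices outside all cores is denoted by $S$.
\end{definition}

Since $\eta<\frac12$, a community or a block that contains a core contains no other core and no large piece. So the number $b$ of broken communities equals the number of new blocks. Each large piece lies in a broken community and in a new block, and a community contains at most $\kappa/\eta$ large pieces.

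For intact $V_a$, let $P_a$ be its core, let $U_a$ be the block of $x$ containing $P_a$, and put
\[
n_a'=|U_a|,\qquad t_a^-=|V_a\setminus P_a|,\qquad t_a^+=|U_a\setminus P_a|,\qquad t_a=t_a^-+t_a^+ .
\]
We call $V_a$ a \emph{donor} if $(t_a^-,t_a^+)=(1,0)$, a \emph{receiver} if $(t_a^-,t_a^+)=(0,1)$, and \emph{busy} if $t_a\ge2$. Let $u_r$ be the number of receivers of size $r$, and $d_r$ the number of donors of size $r+1$. Because $x\in\ol\Omega$, both vanish unless $m_r,m_{r+1}\ge1$.

Let $t^-,t^+,t$ be the sums of $t_a^-,t_a^+,t_a$ over the intact communities. The new blocks contain $t^--t^+$ more vertices than the broken communities, so
\[
|t^--t^+|\le\kappa bs,\qquad |S|\le t+\kappa bs .
\]
Also $x=y$ if and only if $b=t=0$. We write $\lesssim$ for an inequality that holds up to a factor $n^{o(t+bs)}$. As $s\to\infty$, this absorbs factors $e^{O(t+bs)}$ and $k^{O(b)}$. We use the convention $0^0=1$.

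\begin{definition}
The \emph{skeleton} of $x$ consists of the broken communities, the large pieces, the busy communities, the set $S$, and a mark on each $i\in S$. The mark is
\begin{itemize}
\item the community $V_a$, if $i\in U_a$ and $V_a$ is busy;
\item the number $n_a$, if $i\in U_a$ and $V_a$ is a receiver;
\item the symbol $\star$, if $i$ lies in a new block.
\end{itemize}
\end{definition}

The skeleton determines $b$, $t^\pm$, all $u_r$ and $d_r$, and the numbers $t_a^\pm$ for busy $V_a$. To recover $x$ from it, one must name a receiver for each vertex marked with a number, and divide the vertices marked $\star$ into $b$ blocks.

\begin{lemma}\label{skel}
There is a constant $c'>0$ with the following property. Fix a skeleton, and let $\Sigma$ be the sum of $\Lambda(x)$ over the $x\in\ol\Omega$ with this skeleton. Then
\[
\EE[\Sigma^{1/2};\cG]\lesssim n^{\frac{ct}2-c'bs}\,b^{\frac{t^--t^+}2}\prod_r(m_rp_r)^{\frac{u_r}2}\Big(\frac{p_r}{m_r}\Big)^{\frac{d_r}2}\prod_{a\text{ busy}}e^{-\nu_0t_a\max\{n_a,n_a'\}/4}.
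\]
\end{lemma}

\begin{proof}
Every pair in $\Delta(x)$ meets $S$. Write $\Lambda(x)=\Lambda_1\Lambda_2\Lambda_3$, where $\Lambda_1$ collects the inner pairs contained in $S$, $\Lambda_2$ the outer pairs contained in $S$, and $\Lambda_3$ the pairs with exactly one end in $S$.

We first bound $\Lambda_1$. Let $N$ be the number of inner pairs in broken communities that $x$ separates. By \eqref{inner}, $\Lambda_1\lesssim e^{-\nu N}$ on $\cG$. For broken $V_a$, let $w_a$ be the number of its vertices outside large pieces, and let $w=\sum_aw_a$. We claim that
\begin{equation}\label{two}
N\ge\frac{1-\eta}2\sum_{a\text{ broken}}w_an_a,\qquad N+\kappa st\ge\frac{\eta bs^2}4 .
\end{equation}
The first bound holds because each vertex counted by $w_a$ lies in a piece of size at most $\eta n_a$. For the second, each vertex of a broken community belongs to more than $\eta s$ pairs of $\Delta(x)$, since its piece is not a core. Thus $|\Delta(x)|\ge\eta bs^2/2$. Exactly half of the pairs in $\Delta(x)$ are inner, because $x$ and $y$ have the same sizes, and there are at most $N+\kappa st^-$ such pairs.

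We have $\sum_ae^{-\nu_0n_a/2}\le\Theta/s\le1$. So \eqref{mult} and the first bound in \eqref{two} give
\[
e^{-(\nu-\epsilon\nu_*)N}\le\prod_{a\text{ broken}}e^{-\nu_0n_aw_a/2}\le\frac{\prod_aw_a!}{w!}\le\frac{(\kappa s)^w}{w!}\le b^{-w}e^{\kappa bs}.
\]
Choose a constant $0<c_1\le c/\kappa$ with $\epsilon\nu_*s\ge c_1\log n$, and put $c'=c_1\eta/8$. The second bound in \eqref{two} gives $e^{-\epsilon\nu_*N}\le n^{-c_1N/s}\le n^{ct-2c'bs}$. Therefore, on $\cG$,
\begin{equation}\label{l1}
\Lambda_1\lesssim b^{-w}n^{ct-2c'bs}.
\end{equation}
The right side depends only on the skeleton.

Next, $\Lambda_3$ is the product of $X(i,P_a)$ over intact $V_a$ and $i\in V_a\triangle U_a$. Let $\Pi$ be the part coming from donors and busy communities. It is the same for all $x$ with this skeleton. The remaining part has one factor $X(i,V_a)$ for each vertex $i$ marked with a number, where $V_a$ is its receiver.

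There are $w+t^--t^+$ vertices marked $\star$ outside the large pieces. Hence the new blocks can be formed in at most $b^{w+t^--t^++\kappa b/\eta}$ ways. Insert \eqref{l1} into $\Sigma$, and condition on all $g_e$ other than those of outer pairs contained in $S$. Each $\Lambda_2$ has conditional mean $1$, so Jensen's inequality yields
\[
\EE[\Sigma^{1/2};\cG]\lesssim n^{\frac{ct}2-c'bs}\,b^{\frac{t^--t^+}2}\ \EE\Big[\Pi^{1/2}\prod_i\Big(\sum_aX(i,V_a)\Big)^{1/2};\cG\Big].
\]
Here $i$ ranges over the vertices marked with a number, and $V_a$ over the communities of that size which are disjoint from $S$.

Finally, replace $\cG$ by the intersection of the events $\mathcal T_i$ for the vertices leaving donors. The factors in the last expectation then involve disjoint sets of pairs, so they are independent. Apply Lemma \ref{one} to the sums and to the donors. For busy $V_a$ use \eqref{lr} and $\nu|P_a|\ge\nu_0\max\{n_a,n_a'\}$.
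\end{proof}

\begin{lemma}\label{sum}
For given $b$ and $t$, the sum of $\EE[\Sigma^{1/2};\cG]$ over all skeletons is $\lesssim n^{-3ct/2-c'bs}$.
\end{lemma}

\begin{proof}
The broken communities and the list of sizes of the new blocks can be chosen in at most $k^{2b}$ ways. The large pieces can then be chosen in at most $(1+\kappa/\eta)^{\kappa bs}$ ways. Both factors are absorbed, so we fix these data.

For the moment, also fix the busy communities, their numbers $t_a^\pm$, and the sequences $(u_r)$ and $(d_r)$. By choosing the donors, then the rest of $S$, and then the marks, we see that the number of skeletons is at most
\begin{equation}\label{count}
\prod_r\frac{m_{r+1}^{d_r}}{d_r!}\cdot\frac{(\kappa s)^{t^-}}{\prod_{a\text{ busy}}t_a^-!}\cdot\frac{2^{|S|}\,t^+!}{\prod_ru_r!\prod_{a\text{ busy}}t_a^+!}.
\end{equation}
Let $z=|t^--t^+|\le\kappa bs$. Then $e^{-bs}(bs)^z\le z!\le(\kappa bs)^z$, and the ratio of the larger of $t^+!,t^-!$ to the smaller lies between $z!$ and $2^tz!$. It follows that $t^+!\,(bs)^{t^--t^+}\lesssim t^-!$, and hence
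\begin{equation}\label{fact}
t^+!\,s^{t^-}b^{(t^--t^+)/2}\lesssim s^{t/2}\sqrt{t!}.
\end{equation}
For busy $V_a$ put
\[
\omega_a=\sqrt{m_{n_a'}/m_{n_a}},\qquad v_a=se^{-\nu_0\max\{n_a,n_a'\}/2}\le\phi_a .
\]
Since $x$ and $y$ have the same sizes, $\prod_{U\in x}m_{|U|}=\prod_am_{n_a}$. This implies
\begin{equation}\label{tilt}
1\le k^{b/2}\prod_r\Big(\frac{m_{r+1}}{m_r}\Big)^{(u_r-d_r)/2}\prod_{a\text{ busy}}\omega_a .
\end{equation}
Multiply the bound of Lemma \ref{skel} by \eqref{count} and by the right side of \eqref{tilt}, and use \eqref{fact}. The skeletons with the fixed data contribute
\begin{equation}\label{type}
\lesssim n^{\frac{ct}2-c'bs}\sqrt{t!}\ \prod_r\frac{F_r^{(u_r+d_r)/2}}{u_r!\,d_r!}\prod_{a\text{ busy}}\frac{\omega_av_a^{t_a/2}}{t_a!}.
\end{equation}

We now sum \eqref{type}. Let $u=\sum_ru_r$ and $d=\sum_rd_r$. Let $j=t_k$ if $V_k$ is busy, and $j=0$ otherwise. Let $f$ be the number of busy $V_a$ with $a<k$, and let $\tau=t-u-d-j\ge2f$ be the sum of their $t_a$. There are at most $(t+1)^4$ choices of $(u,d,j,f)$, so we may fix one.

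\emph{Donors and receivers.} The partitions $x$ and $y$ have equally many blocks of size at most $r$. Donors and receivers together change this count by $d_r-u_r$. So, once the busy communities and their $t_a^\pm$ are given, each of the sequences $(u_r)$, $(d_r)$ determines the other. By the Cauchy--Schwarz inequality and \eqref{mult}, the sum of the first product in \eqref{type} is at most
\begin{equation}\label{s1}
\Phi^{(u+d)/2}/\sqrt{u!\,d!}.
\end{equation}

\emph{Busy communities other than $V_k$.} Taking products over these communities, \eqref{mult} gives
\[
\prod_a\frac{\omega_av_a^{t_a/2}}{t_a!}\le\prod_a\omega_av_a\cdot\Big(\prod_a\frac{v_a^{t_a-2}}{(t_a-2)!}\Big)^{1/2}\le\prod_a\omega_av_a\cdot\Big(\frac{\Phi^{\tau-2f}}{(\tau-2f)!}\Big)^{1/2}.
\]
Note that $\omega_a\le1+(m_{n_a'}-1)/m_{n_a}$. Hence, for any prescribed value of $n_a'-n_a$,
\[
\sum_{a<k:\ m_{n'_a}\ge1}\omega_av_a\le\Phi+\sum_{r:\ m_r\ge1}(m_r-1)se^{-\nu_0r/2}\le2\Phi .
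\]
There are at most $4^\tau$ sequences of $f$ pairs $(t_a^-,t_a^+)$ with total $\tau$, and each set of $f$ communities can be ordered in $f!$ ways. Since $\tau!\le3^\tau f!^2(\tau-2f)!$, the sum over these communities and their $t_a^\pm$ is at most
\begin{equation}\label{s2}
\frac{4^\tau(2\Phi)^f}{f!}\Big(\frac{\Phi^{\tau-2f}}{(\tau-2f)!}\Big)^{1/2}\lesssim\frac{\Phi^{\tau/2}}{\sqrt{\tau!}} .
\end{equation}

\emph{The community $V_k$.} If it is busy, then $v_k\le\Theta$ and $\omega_kv_k\le m_{n_k'}v_k\le\Theta$. Its factor, summed over the $j+1$ choices of $t_k^\pm$, is therefore $\lesssim\Theta^{j/2}/j!$.

Combine this with \eqref{s1}, \eqref{s2} and $t!\le4^tu!\,d!\,\tau!\,j!$. The sum of \eqref{type} is
\[
\lesssim n^{\frac{ct}2-c'bs}J,\qquad J=\Phi^{(t-j)/2}\Theta^{j/2}/\sqrt{j!}.
\]
If $b=0$, each vertex of $S$ leaves one intact community and enters another, so $j\le t/2$. Then $J\le(\Phi\Theta)^{t/4}\le n^{-2ct}$ by \eqref{small}. If $b\ge1$, we use $1/j!\le e^ss^{-j}$ and \eqref{small} to obtain $J\le e^{s/2}n^{-2ct}\lesssim n^{-2ct}$.
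\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
If $\ol y\ne y$, then $\Sigma\ge1$ for some skeleton with $(b,t)\ne(0,0)$. By Markov's inequality and Lemma \ref{sum},
\[
\Pr(\ol y\ne y)\le\Pr(\cG^c)+\sum_{(b,t)\ne(0,0)}n^{-ct-c'bs/2}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main} when the noise is above the threshold}\label{above}

From now on $c$ and $A$ denote positive constants that may change from line to line. In the following three lemmas, Assumption \ref{as} holds, $\nu_0$ is any sequence with $\nu_0s\asymp\log n$, and $\nu=(1-\epsilon)\nu_0$ with $\epsilon\in(0,1)$ fixed. Put $\mu_0=\sqrt{2\nu_0}$.

Let $h=\lceil s/\log n\rceil$, so that $h=o(s)$ and $h=sn^{-o(1)}$. Choose sets $H_a\subset V_a$ of size $h$, and let $H$ be their union. The variables
\[
\xi_{ib}=\sum_{j\in V_b\setminus H_b}g_{\{i,j\}},\qquad i\in H,\ b\in[k],
\]
are independent centered Gaussians with variances $n_b-h$. Uniformly for $\theta\in[0,1]$ and $r=(1+o(1))n_b$, the Gaussian tail estimate gives
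\begin{equation}\label{tail}
\Pr(\xi_{ib}\ge\theta\mu_0r)=e^{-\theta^2\nu_0n_b}\,n^{o(1)}.
\end{equation}
We call the move of $i\in H_a$ to another community $V_b$ \emph{favorable} if $\xi_{ia}+\xi_{ib}\ge\mu_0(n_a+n_b)/2$.

\begin{lemma}\label{fav}
Condition on all the $\xi_{ib}$. Let $x$ be obtained from $y$ by favorable moves of $N$ distinct vertices, where $1\le N=o(s)$. Then $\Lambda(x)>1$ with conditional probability $1-o(1)$, uniformly in the choice of moves.
\end{lemma}

\begin{proof}
The pairs of $\Delta(x)$ with an end outside $H$ contribute to $\log\Lambda(x)$ the amount
\[
\sum_{\text{moves}}\big[\mu(\xi_{ia}+\xi_{ib})-\nu(n_a+n_b-2h)\big]\ge2Ns(\sqrt{\nu\nu_0}-\nu)\ge cN\log n .
\]
The other pairs of $\Delta(x)$ lie in $H$, and there are at most $N(2h+N)=o(Ns)$ of them. Their contribution is conditionally Gaussian, with mean and variance $o(N\log n)$ in absolute value. Chebyshev's inequality completes the proof.
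\end{proof}

\begin{lemma}\label{move}
Suppose that $\ell\ge1$ given communities other than $V_a$ have sizes $(1+o(1))n_a$, and that $\log\ell\le\nu_0n_a$. Then each $i\in H_a$ has a favorable move to one of them with probability at least $e^{-E(\nu_0n_a,\log\ell)}n^{-o(1)}$. Such events are independent for different $i\in H$.
\end{lemma}

\begin{proof}
Put $C=\nu_0n_a$, $q=\log\ell$ and $\theta=\max\{\frac12,\sqrt{q/C}\}$. Let $r$ be the largest of the $\ell+1$ sizes. A favorable move exists if $\xi_{ia}\ge(1-\theta)\mu_0r$ and $\xi_{ib}\ge\theta\mu_0r$ for one of the given $V_b$. By \eqref{tail}, this has probability at least
\[
e^{-(1-\theta)^2C}\min\{1,e^{q-\theta^2C}\}\,n^{-o(1)}=e^{-E(C,q)}n^{-o(1)}.
\]
The event for $i$ depends only on $(\xi_{ib})_{b\in[k]}$, which gives independence.
\end{proof}

\begin{lemma}\label{swap}
Let $\psi_a=n_ae^{-\nu_0n_a/2}$, and suppose that $\sum_{a<b}\psi_a\psi_b\ge n^c$. With probability $1-o(1)$ there are $a\ne b$, $i\in H_a$ and $j\in H_b$ such that the moves of $i$ to $V_b$ and of $j$ to $V_a$ are both favorable.
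\end{lemma}

\begin{proof}
Let $\pi_b=\Pr(\xi_{ib}\ge\mu_0n_b/2)$ and $z_b=h\pi_b^2$. By \eqref{tail}, $z_b=\psi_bn^{o(1)}$. For $i\in H_a$ and $j\in H_b$ with $a\ne b$, let $\mathcal A_{ij}$ be the event that
\[
\xi_{ia},\xi_{ja}\ge\mu_0n_a/2\qquad\text{and}\qquad\xi_{ib},\xi_{jb}\ge\mu_0n_b/2 .
\]
It makes both moves favorable. The number of unordered pairs for which it occurs has mean $M=\sum_{a<b}z_az_b\to\infty$.

Events for disjoint pairs are independent. Consider $\mathcal A_{ij}\cap\mathcal A_{ij'}$ with $j\neq j'\in H_{b'}$. If $b'=b$, its probability is $\pi_a^3\pi_b^3$, and these terms sum to at most $\sum_{a\ne b}(z_az_b)^{3/2}\le(2M)^{3/2}$. If $b'\ne b$, its probability is $\pi_a^3\pi_b^2\pi_{b'}^2$, and these terms sum to at most
\[
\sum_{a,b,b'\text{ distinct}}z_az_bz_{b'}=\operatorname{tr}Z^3\le\|Z\|_F^3=(2M)^{3/2},\qquad Z_{ab}=\sqrt{z_az_b}\,\mathbf 1_{a\ne b}.
\]
So the variance is at most $M+2(2M)^{3/2}=o(M^2)$, and the lemma follows.
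\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
We may take $\nu_0=(1-\epsilon)\nu_*$ and $\nu=(1-\epsilon)\nu_0$, with $\epsilon\le\frac14$ small and fixed. Evaluate $\phi_a$, $\Theta$ and $Q$ at $\nu_0$. By Lemma \ref{crit}, $Q\ge n^c$ and $\log\ell_a\le\nu_0n_a$. An exchange of two vertices produces a partition in $\ol\Omega$. So does a single move from $V_a$ to a community of size $n_a-1$. By Lemma \ref{fav}, it suffices to find either of these with all its moves favorable.

If $\max_a\ell_a=n^{o(1)}$, then $\phi_a\le\ell_a\psi_a=\psi_an^{o(1)}$, and Lemma \ref{swap} applies.

Suppose next that $n_{k-1}/n_k\to1$. We have $\Theta\ge\sqrt Q\ge n^c$. If the indices $a$ with $m_{n_a-1}\ge1$ contribute at least half of $\Theta$, apply Lemma \ref{move} to every $i\in H_a$ for these $a$, with the communities of size $n_a-1$ as targets. The resulting independent events have probabilities summing to at least $\Theta n^{-o(1)}\to\infty$. So one of them occurs with probability $1-o(1)$.

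Otherwise $\sum_a\psi_a\ge\Theta/2$. Since $\psi_a\le\kappa\psi_k\le\psi_{k-1}n^{o(1)}$, we have $\sum_{b\ne a}\psi_b\ge n^{-o(1)}\sum_b\psi_b$ for every $a$. Hence $\sum_{a<b}\psi_a\psi_b\ge\Theta^2n^{-o(1)}$, and Lemma \ref{swap} applies again.

Thus $\Pr(\ol y=y)\to0$. By symmetry this probability is the same for all $y\in\ol\Omega$. Under the uniform prior the MLE maximizes the probability of success, which gives the last assertion.
\end{proof}

\section{Proofs of Corollary \ref{cor} and Theorem \ref{rand}}\label{appl}

By Lemma \ref{crit}(2) and the monotonicity of $Q$, any sequence $\nu$ with $Q(\nu)=n^{o(1)}$ satisfies $\nu\sim\nu_*$. Suppose that $n_1/n_k\to1$ and $C=O(\log n)$. Since $E$ is $1$-Lipschitz in each variable, Lemma \ref{crit}(3) shows that
\begin{equation}\label{test}
\sum_an_ae^{-E(C,\log\ell_a)}=n^{o(1)}\qquad\text{implies}\qquad\sigma_*^2\sim\frac n{kC}.
\end{equation}

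\begin{proof}[Proof of Corollary \ref{cor}]
In Part (1), $\phi_a(\nu)=n^{1+o(1)}e^{-\nu n_a/2}$. Hence $Q(\nu)=n^{2+o(1)}e^{-\nu(n_k+n_{k-1})/2}$, which gives the claim. In Part (2), every $\ell_a$ equals $1$, and \eqref{test} applies with $C=2\log n$.

In Part (3), the sum in \eqref{test} is $(k-D)re^{-C/2}+D(r+1)e^{-E(C,q)}$. As $E(C,q)\le C/2$, it is of the same order as
\[
\max\{ne^{-C/2},\ e^{p-E(C,q)}\}.
\]
By \eqref{rel}, $E(G,q)=p$. So this maximum equals $1$ for $C=\max\{2\log n,G\}$. If $k\le\sqrt n$, then $p\ge q$ and $G=2\log(n\min\{D,k-D\})+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rand}]
Put $\lambda=n/k$ and $L=\max\{1,k/\sqrt\lambda\}$. The color counts are distributed as $k$ independent Poisson variables of mean $\lambda$, conditioned on having sum $n$. This event has probability of order $n^{-1/2}$. The Poisson mass at $r$ is at most $A/\sqrt\lambda$ for all $r$, and at least $c/\sqrt\lambda$ for $|r-\lambda|\le\sqrt\lambda$. Chernoff bounds for the unconditioned variables, with total failure probability $O(1/n)$, therefore show that with probability $1-o(1)$,
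\begin{equation}\label{typ}
\begin{gathered}
\max_a|n_a-\lambda|\le A\sqrt{\lambda\log n},\qquad\max_rm_r\le AL\log n,\\
m_r\ge ck/\sqrt\lambda-A\log n\quad\text{whenever }|r-\lambda|\le\sqrt\lambda .
\end{gathered}
\end{equation}
Consider an arbitrary sequence of lists of sizes satisfying \eqref{typ}. Then Assumption \ref{as} holds and $n_1/n_k\to1$. Given the list, $y$ is uniform on $\ol\Omega$.

(1) Take $C=2\log(nL)=\log\max\{n^2,nk^3\}$. The sum in \eqref{test} is at most $ne^{-C/2}\max_a\ell_a=O(\log n)$. It is at least $ne^{-C/2}=1/L$, which suffices if $L\le\log^2n$. If $L>\log^2n$, then by \eqref{typ} at least $cn$ vertices lie in communities with $\ell_a\ge cL$. Since $\log L\le C/4$, these communities have $E(C,\log\ell_a)\le\log n+O(1)$, so the sum is bounded below by a constant. Hence $\sigma_*\sim\sigma_\circ$, and Theorem \ref{main} applies.

(2) Take $C=2\log(nk/(B+1))$. The hypotheses give $B+2=o(\lambda)$, $C\asymp\log n$ and $\log k\le C/4$. We claim that, with probability $1-o(1)$, at least $2^B$ partitions $x$ with $k$ blocks satisfy $\Lambda(x)>1$.

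By monotonicity we may take $\nu_0=(1-\epsilon)C/\lambda$ and $\nu=(1-\epsilon)\nu_0$, with $\epsilon\le\frac14$ small and fixed. By \eqref{slope} below,
\[
E((1-\epsilon)C,\log k)\le E(C,\log k)-\frac{\epsilon C}6=\log\frac n{B+1}-\frac{\epsilon C}6 .
\]
Apply Lemma \ref{move} with $\ell=k-1$. Each of the $n^{1-o(1)}$ vertices of $H$ has a favorable move with probability at least $(B+1)n^{c-1}$, independently. So with probability $1-o(1)$ at least $B+2$ of them do.

Select $B+2$ favorable moves of distinct vertices, by a rule depending only on the $\xi_{ib}$. Their nonempty subsets give $2^{B+2}-1$ distinct partitions with $k$ blocks. By Lemma \ref{fav} and Markov's inequality, with probability $1-o(1)$ at least half of these satisfy $\Lambda(x)>1$. This proves the claim.

All partitions with $k$ blocks have the same prior probability. Hence, with probability $1-o(1)$, $y$ is not among the $2^B$ partitions of largest posterior probability given $\mathbf R$. On the other hand, as the hint ranges over $\{0,1\}^B$, the outputs of an estimator form a list of at most $2^B$ partitions determined by $\mathbf R$. No such list is more likely to contain $y$ than the list of largest posterior probabilities. This proves (2).

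(3) On the event \eqref{typ}, we may record either the $k$ sizes, or the $O(\sqrt{\lambda\log n})$ numbers $m_r$ with $|r-\lambda|\le A\sqrt{\lambda\log n}$. Each entry takes $O(\log n)$ bits, so the stated $B$ suffices. Finally, $k/\min\{k,\sqrt\lambda\}=L$, and therefore $\log(nk/(B+1))\sim\log(nL)$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{crit}}

By \eqref{rel}, $E$ is nondecreasing in $C$ and nonincreasing in $q$. Moreover,
\begin{equation}\label{slope}
\frac C2-q\le E(C,q)\le\frac C2,\qquad\text{and}\qquad\frac{\partial E}{\partial C}\ge1-\sqrt{2/3}>\frac16\quad\text{if }q\le\frac{2C}3 .
\end{equation}
The function $Q$ is continuous and nonincreasing, with $Q(0)>1$ and limit $0$. Let $\nu_*$ be the smallest solution of $Q(\nu)=1$. We have $\sum_{a<b}n_an_b\asymp n^2$, and by \eqref{slope},
\[
e^{-\kappa\nu s}\le\frac{Q(\nu)}{\sum_{a<b}n_an_b}\le k^2e^{-\nu s}.
\]
Hence $\nu_*s\asymp\log n$.

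If $\ell_a\ge2$, the pairs of communities of size $n_a-1$ give
\[
1=Q(\nu_*)\ge\binom{\ell_a}2s^2e^{-\nu_*n_a}\ge\ell_a^2e^{-\nu_*n_a}.
\]
So $\log\ell_a\le\nu_*n_a/2$ for every $a$. By \eqref{slope}, it follows that $(\log Q)'(\nu)\le-s/3$ for all $\nu\ge3\nu_*/4$. This proves uniqueness and Part (2).

For Part (3), let $a<k$. If $m_{n_a-1}=0$, then $\phi_a=n_ae^{-\nu n_a/2}\le\kappa\phi_k$. Otherwise,
\[
\phi_a\le\ell_an_ae^{-\nu n_a/2}\le2\sum_{b:\ n_b=n_a-1}\phi_b .
\]
In both cases $\Theta=O(\Theta-\phi_a)$. Multiply by $\phi_a$ and sum over $a<k$. Since $\sum_{a\le k}\phi_a(\Theta-\phi_a)=2Q$, this gives $\Phi\Theta=O(Q)$.

If $n_{k-1}/n_k\to1$ and $\nu s=O(\log n)$, then $\phi_k\le\phi_{k-1}n^{o(1)}$, so that $\Theta\le\Phi n^{o(1)}$. Therefore $Q\le\Theta^2\le Qn^{o(1)}$. \qed

\end{document}
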